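# The query complexity of learning sparse Hamiltonians for long times and low temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many queries to the time evolution of an $s$-sparse Hamiltonian are needed to predict its dynamics, on every input, up to a large time $T$. This is learning in the time-constrained distance of Abbas, Cerrato, Escudero Gutiérrez, Grinko, Mele and Sinha. Existing algorithms for sparse Hamiltonians estimate the Pauli coefficients to accuracy $1/T$, which takes $\Omega(T)$ queries even for one qubit.

If the Pauli support is known, we show that the optimal number of queries is $T^{(1+o(1))/\log_2\lambda}$ as $\lambda=\log T/\log s\to\infty$, provided that $s\ge\log^5T$ and that there are at least $\log T$ qubits. For polylogarithmic $s$ this is $T^{(1+o(1))/\log_2\log T}$, which is neither polynomial nor polylogarithmic in $T$. If the support is unknown, we show that $\widetilde\Omega(T)$ queries are necessary already for polylogarithmic $s$, matching known algorithms. Both exponents double if each experiment may contain only one query.

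The same bounds hold for predicting Gibbs states up to inverse temperature $T$. This follows from a third result: the time-constrained distance controls the temperature-constrained one, with a constant independent of the dimension and of the norms of the Hamiltonians.

## 1 Introduction

A learned Hamiltonian is useful to the extent that it predicts what a device will do. Abbas et al. [ACE+25] formalised this with two distances. One compares time evolutions up to a time budget, and the other compares Gibbs states up to an inverse temperature budget. For bounded Hamiltonians and a constant budget, they proved that the first is equivalent to the operator norm, and they learn in both distances by learning the Pauli coefficients.

For a large budget $T$ the equivalence deteriorates. The Hamiltonians $Z$ and $\cos(\varphi)Z+\sin(\varphi)X$ are conjugate by a rotation of angle $\varphi$, so their evolutions stay $O(\varphi)$-close forever. Hence, estimating coefficients to accuracy $1/T$ takes $\Omega(T)$ queries, and those queries are spent on a difference that is irrelevant for prediction. In this example only the eigenvalues are needed to accuracy $1/T$, and phase estimation finds them with $\mathrm{polylog}(T)$ queries. This leads us to the following question:

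> *How many queries does it take to learn a sparse Hamiltonian well enough to predict it up to time $T$?*

We answer this question, including the leading constant in the exponent. The answer depends drastically on whether the Pauli support is known.

### 1.1 Problem statement

For an $n$-qubit Hamiltonian $H$, let $\mathcal U_{H,t}=e^{-itH}(\cdot)e^{itH}$ and $\rho_H(\beta)=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$. The *time-constrained* and *temperature-constrained* distances of [ACE+25] are
$$
d^{\rm time}_T(H_1,H_2)=\max_{0\le t\le T}\tfrac12\|\mathcal U_{H_1,t}-\mathcal U_{H_2,t}\|_\diamond,\qquad
d^{\rm temp}_B(H_1,H_2)=\max_{0\le\beta\le B}\tfrac12\|\rho_{H_1}(\beta)-\rho_{H_2}(\beta)\|_{\rm tr}.
$$
A *query* is one use of $e^{-itH}$, for a time $t$ chosen by the learner. A general algorithm interleaves queries with arbitrary operations. A *single-query algorithm* runs adaptively chosen experiments, each of which prepares a state, makes one query and measures.

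> **Learning with budget $T$.** Let $H$ be a traceless $n$-qubit Hamiltonian with $\|H\|\le1$, and let $d\in\{d^{\rm time}_T,d^{\rm temp}_T\}$. Output $\widetilde H$ such that $d(H,\widetilde H)\le\varepsilon$ with probability at least $1-\delta$.
>
> *Known support:* $H$ lies in the span of a given set of at most $s$ Pauli strings.
>
> *Unknown support:* $H$ is only promised to have at most $s$ nonzero Pauli coefficients.

Unless stated otherwise, $\delta=0.1$ and logarithms are in base 2. The case $\|H\|\le\Lambda$ is obtained by replacing $T$ with $\Lambda T$.

### 1.2 Main results

Our main result determines the complexity for known support (see Corollary 3.3 and Theorem 4.4 for formal statements).

**Result 1 (Known support).** *Let $s\ge\log^5T$, $n\ge\log T$ and $\lambda=\log T/\log s$. Fix $\varepsilon\le1/50$. As $\lambda\to\infty$, the optimal number of queries for learning with budget $T$, in either distance and in the worst case over supports, is*
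$$
T^{(1+o(1))/\log\lambda}.
$$
*For single-query algorithms it is $T^{(2+o(1))/\log\lambda}$.*

For example, predicting a Hamiltonian with $n^5$ known terms up to time $2^n$ takes $2^{(1+o(1))n/\log n}$ queries. The upper bound needs neither the hypothesis $s\ge\log^5T$ nor the one on $n$. It also applies to $O(1)$-local Hamiltonians with an unknown interaction graph, since these lie in the span of $\mathrm{poly}(n)$ known strings. It bounds queries only: we make no claim about gate complexity or classical running time.

Without knowledge of the support, the saving disappears (see Theorem 4.6).

**Result 2 (Unknown support).** *Let $s\ge\log^5T$, $n\ge20\log T$ and $\varepsilon\le1/50$. Learning with budget $T$, in either distance, takes $\widetilde\Omega(T)$ queries. For single-query algorithms it takes $\widetilde\Omega(T^2)$.*

Both exponents are attained by known algorithms (Section 1.4). In [ACE+25], finding the support takes no more experiments or evolution time than the subsequent estimation of the coefficients, up to logarithms. In terms of queries, and for polylogarithmic $s$, not knowing the support raises the cost from $T^{o(1)}$ to $T^{1-o(1)}$.

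### 1.3 Techniques

#### 1.3.1 Relating the two distances

We first compare the distances directly, without passing through the operator norm (see Theorem 5.1).

**Result 3 (Close dynamics imply close thermal states).** *For all Hamiltonians, of any dimension and norm,*
$$
d^{\rm temp}_B\le\max\{20,\;4+3B/T\}\cdot d^{\rm time}_T .
$$

Thus, it suffices to prove upper bounds for $d^{\rm time}_T$ and lower bounds for $d^{\rm temp}_T$.

#### 1.3.2 Upper bound for learning

We keep the set of Hamiltonians that are consistent with the data, repeatedly double the evolution time, and each time learn the evolution to accuracy $\eta$. The difficulty is that the diamond norm is a maximum over all inputs, so two candidates could differ only on inputs that are hard to find.

To control this, we approximate the evolution, on the set of candidates, by a low-degree polynomial in the Pauli coefficients. When time doubles, the deviation $E$ from a reference evolution $V$ becomes $VE+EV+E^2$. The quadratic term starts at size $\eta^2$ and roughly doubles at each step. It therefore matters only once time has grown by a factor of about $1/\eta$, and only then does the degree double.

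With $\eta\approx T^{-1/k}$, the degree stays $O(2^k)$. So $s^{O(2^k)}$ inputs suffice, and the total cost is about $s^{O(2^k)}T^{1/k}$. Optimising over $k$ gives Result 1.

#### 1.3.3 Lower bounds for learning

For known support, we show that this growth of the degree really occurs. We place a circuit of $2^k$ gates on a cyclic clock with a hierarchy of energy scales $1,\alpha,\dots,\alpha^{k-1}$. Every eigenvector of the clock is $O(4^k\alpha)$-close to a single site. Hence, a query of any duration reveals almost nothing about the individual gates. Nevertheless, their product shifts an eigenvalue by about $\alpha^{k+1}$. If the circuit marks a secret string, the learner must either resolve the small leakage or solve an unstructured search problem.

For unknown support, no hierarchy is needed. A weak coupling with an unknown Pauli label can already be resonant on just one secret subspace.

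### 1.4 Relation to previous work

Algorithms for local and sparse Hamiltonians, such as [HTFS23, BLMT24, ADE24, ACE+25, SLO26, ZG26], estimate Pauli coefficients. Accuracy $\varepsilon'=\varepsilon/(2sT)$ in every coefficient suffices for our problem. Shin, Lee and Oh [SLO26, Theorem 2 with $K=1$] reach this accuracy with $\widetilde O(s^3/\varepsilon')$ queries. Zhou and Gong [ZG26] reach it with $\widetilde O(1/\varepsilon'^2)$ single-query experiments. By the one-qubit example above, no algorithm that learns the coefficients to this accuracy can use $o(T)$ queries. Alternatively, unitary tomography [HKOT23] at dyadic times uses $4^n\,\mathrm{polylog}(T)$ queries, so our lower bounds need some assumption on $n$.

The closest lower bounds are those of Chen, Li and Slote [CLS25]. They hide a coefficient by making it off-resonant, an idea that we also use. Such a coefficient stays invisible at all times, so it is no obstacle to prediction. Our hidden parameters must also have a large effect by time $T$. They also bound the cost of approximating $e^{-itH}$, in terms of the number of Pauli terms rather than of $t$. The work [CCH26] treats a different long-time problem: recovering a generic local Hamiltonian, up to scale, from its evolution at one unknown time.

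**Direct comparison with prior work.** The table shows the number of queries for constant $\varepsilon$, with $s$ and $n$ polylogarithmic in $T$ and as in Result 2. Polylogarithmic factors are omitted.

| | Support | General algorithms | Single-query algorithms |
|---|---|---|---|
| [ACE+25], upper bound | either | $T^{5/2}$ | |
| [SLO26], upper bound | either | $T$ | |
| [ZG26], upper bound | either | | $T^2$ |
| Result 1, upper and lower bounds | known | $T^{(1+o(1))/\log\log T}$ | $T^{(2+o(1))/\log\log T}$ |
| Result 2, lower bound | unknown | $T$ | $T^2$ |

**Tools from earlier work.** Amplifying the residual of a current estimate comes from [HKOT23, BLMT24]. The clock is due to Feynman and Kitaev [KSV02], and our hierarchy is an exactly solvable relative of the iterated subdivision gadgets of Oliveira and Terhal [OT08]. We also use Barrington's commutator trick [Bar89] and the hybrid argument [BBBV97]. Intertwining two close dynamics by a time average, as we do for Result 3, is a classical device in operator algebras [BR76, BHR78].

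### 1.5 Future work

1. **Constant locality.** Our hard instances with known support have terms of weight $O(\log s)$. Does Result 1 remain tight for 2-local Hamiltonians?
2. **Efficient experiments.** For which supports can $T^{o(1)}$ queries be achieved with efficiently preparable states and measurements?

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. By a *superoperator* we mean a Hermiticity-preserving linear map on $n$-qubit matrices. Superoperators form a real algebra on which the diamond norm is submultiplicative, and channels have norm 1. With $\mathcal L_H=-i[H,\cdot]$, we have
$$
\mathcal U_{H,t}=e^{t\mathcal L_H},\qquad \|\mathcal L_H\|_\diamond\le2\|H\|,\qquad \|\mathcal U_{H,t}-\mathcal U_{H',t}\|_\diamond\le2|t|\,\|H-H'\|. \tag{1}
$$
On a register of dimension $m=2^k$, the diagonal matrices are spanned by $m$ Pauli strings. Any matrix unit $|u\rangle\langle v|$ and its adjoint also lie in the span of a common set of $m$ Pauli strings.

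### 2.2 Access model

The number of queries of an algorithm is its maximum over all runs. Our algorithms use $n$ ancilla qubits and uncontrolled queries with $t\in(0,T]$. Our lower bounds allow any number of ancillas and controlled queries at arbitrary real times, including negative times and times longer than $T$. A single-query algorithm keeps only classical information between experiments.

### 2.3 Useful facts and lemmas

A *test* is a functional $f(X)=\operatorname{Tr}[A\,(X\otimes\mathrm{id})(\psi)]$ on superoperators, where $\psi$ is a pure $2n$-qubit state and $A$ is Hermitian with $\|A\|\le1$. We have $\|X\|_\diamond=\max_f|f(X)|$ [Wat18, Theorem 3.51]. If $X$ is a channel, Hoeffding's inequality shows that $O(\tau^{-2}\log(2/\delta))$ uses of $X$ estimate $f(X)$ within $\tau$ with probability $1-\delta$.

The next lemma is Auerbach's classical argument.

**Lemma 2.1.** *For every space $\mathcal W$ of superoperators of dimension at most $M$, there are at most $M$ tests $f_i$ such that $\|Y\|_\diamond\le M\max_i|f_i(Y)|$ for all $Y\in\mathcal W$.*

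*Proof.* The restrictions of the tests to $\mathcal W$ form a compact spanning subset of its dual. Choose $\dim\mathcal W$ of them maximising the absolute value of the determinant. By Cramer's rule, every test agrees on $\mathcal W$ with a combination of the chosen ones with coefficients in $[-1,1]$. ∎

**Lemma 2.2** ([ACE+25, Section 5.2.1]). *For all Hamiltonians $H_1,H_2$ and all $\beta\ge0$, we have $\|\rho_{H_1}(\beta)-\rho_{H_2}(\beta)\|_{\rm tr}\le\beta\|H_1-H_2\|$.*

The last lemma is a relative perturbation bound in the style of [EI95]. We prove it in Appendix A.

**Lemma 2.3.** *Let $0<g\le1$. Let $D=\operatorname{diag}(e_0,\dots,e_{m-1})$ be real and invertible, with $|e_u-e_v|\ge g\max\{|e_u|,|e_v|\}$ for $u\ne v$. Let $L$ be real with $\|L-I\|\le\zeta\le g/10$. Then $LDL^{\mathsf T}=S\operatorname{diag}(\omega_0,\dots,\omega_{m-1})S^{\mathsf T}$, where $S$ is orthogonal and*
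$$
|\omega_v-e_v|\le3\zeta|e_v|,\qquad \|S-I\|\le5\sqrt m\,\zeta/g .
$$

## 3 Upper bound for learning

Fix a set of $s$ non-identity Pauli strings, and let $\Theta_0$ be the set of Hamiltonians of norm at most 1 in their span. A *polynomial* means a polynomial in the $s$ Pauli coefficients whose own coefficients are superoperators. For $\Theta\subseteq\Theta_0$, let
$$
\operatorname{diam}_t(\Theta)=\sup_{H,H'\in\Theta}\|\mathcal U_{H,t}-\mathcal U_{H',t}\|_\diamond .
$$

### 3.1 Low-degree approximation of the evolution

We show that Hamiltonians whose evolutions have stayed close are described by a polynomial of small degree.

**Lemma 3.1.** *Let $\ell\ge1$ be an integer, $\eta=2^{-\ell}/(42\ell)$, $0<t_0\le\eta/8$ and $t_i=2^it_0$. Let $\Theta\subseteq\Theta_0$ be nonempty, with $\operatorname{diam}_{t_i}(\Theta)\le\eta$ for all $0\le i<j$. Then there is a polynomial $F$ of degree at most $2^{\lfloor j/\ell\rfloor+1}$ such that*
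$$
\|\mathcal U_{H,t_j}-F(H)\|_\diamond\le2^{-\ell}\eta\qquad\text{for all }H\in\Theta .
$$

*Proof.* Fix $H_*\in\Theta$. Put $V_i=\mathcal U_{H_*,t_i}$ and $E_i(H)=\mathcal U_{H,t_i}-V_i$, so that
$$
E_{i+1}=V_iE_i+E_iV_i+E_i^2. \tag{2}
$$
Write $\|E\|_\Theta=\sup_{H\in\Theta}\|E(H)\|_\diamond$. Let $x=2^{-\ell-1}$ and $\kappa=1/(7\ell)$, so that $\eta=\kappa x/3$. For $1\le y\le1/x$ and integers $a\ge1$, define
$$
w_a(y)=\frac{\kappa}{a^2}\,x^a\,y^{\lfloor a/2\rfloor}\ \le\ \frac{\kappa}{a^2}\,x^{\lceil a/2\rceil}. \tag{3}
$$
A *$(D,y)$-expansion* of $E$ is an identity $E=\sum_{a\ge1}E^{(a)}$ on $\Theta$, where each $E^{(a)}$ is a polynomial of degree at most $aD$ and $\|E^{(a)}\|_\Theta\le w_a(y)$ for all $a\ge2$. Such a series converges absolutely by (3). We make three observations.

*(i) $E_0$ has a $(1,1)$-expansion.* Take $E^{(a)}=t_0^a(\mathcal L_H^a-\mathcal L_{H_*}^a)/a!$. Its norm is at most $2(2t_0)^a/a!\le4(\kappa x/12)^a/a^2\le w_a(1)$.

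*(ii) Let $i<j$ and $y'=(2+1/\ell)y\le1/x$. If $E_i$ has a $(D,y)$-expansion, then $E_{i+1}$ has a $(D,y')$-expansion.* The diameter hypothesis supplies the missing bound on the first term:
$$
\|E^{(1)}\|_\Theta\le\eta+\sum_{a\ge2}w_a(y)\le\kappa x\Big(\frac13+\frac{\pi^2}6-1\Big)\le w_1(y).
$$
By (2), $E_{i+1}$ is the sum over $a\ge1$ of
$$
V_iE^{(a)}+E^{(a)}V_i+\sum_{b+c=a}E^{(b)}E^{(c)},
$$
which is a polynomial of degree at most $aD$. For $b+c=a$ we have $\lfloor b/2\rfloor+\lfloor c/2\rfloor\le\lfloor a/2\rfloor$. Moreover,
$$
\sum_{b+c=a}\frac1{b^2c^2}=\frac1{a^2}\sum_{b+c=a}\Big(\frac1b+\frac1c\Big)^2\le\frac{4\pi^2}{6a^2}\le\frac7{a^2}.
$$
Hence, the $a$-th term has norm at most $(2+7\kappa)w_a(y)=(2+1/\ell)w_a(y)$. This is at most $w_a(y')$ for $a\ge2$.

*(iii) A $(D,y)$-expansion gives a $(2D,1)$-expansion.* Use the terms $E^{(2a-1)}+E^{(2a)}$. For $a\ge2$, by (3), their norm is at most
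$$
\kappa x^a\Big(\frac1{(2a-1)^2}+\frac1{4a^2}\Big)\le\Big(\frac49+\frac14\Big)\frac{\kappa x^a}{a^2}\le w_a(1).
$$

Since $(2+1/\ell)^\ell\le2^\ell\sqrt e\le1/x$, we can start from (i) and alternate $\ell$ applications of (ii) with one application of (iii). Thus $E_j$ has a $(2^{\lfloor j/\ell\rfloor},y)$-expansion for some $y\le1/x$. Take $F=V_j+E^{(1)}+E^{(2)}$. By (3), the error is at most $\kappa x^2\sum_{a\ge3}a^{-2}\le0.4\kappa x^2\le2^{-\ell}\eta$. ∎

### 3.2 Putting everything together

**Theorem 3.2.** *Let $T\ge1$, let $\varepsilon,\delta\in(0,1)$, let $k\ge1$ be an integer, and put $R=T^{1/k}+1/\varepsilon$. There is an algorithm that, for every $H\in\Theta_0$, outputs $\widetilde H\in\Theta_0$ with $d^{\rm time}_T(H,\widetilde H)\le\varepsilon$ with probability at least $1-\delta$, using*
$$
(s+1)^{O(2^k)}\,R\log^3(R)\log(2/\delta)
$$
*queries. A single-query algorithm achieves the same with $(s+1)^{O(2^k)}R^2\log^4(R)\log(2/\delta)$ queries.*

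The algorithm uses the parameters
$$
M=(s+1)^{2^{k+2}},\quad \ell=\big\lceil\log(T^{1/k}+16M+k/\varepsilon)\big\rceil,\quad \eta=\frac{2^{-\ell}}{42\ell},\quad J=(k+2)\ell,\quad t_j=2^{j-J}T .
$$
The general version takes $p=\lfloor1/(16M\eta)\rfloor\ge1$, and the single-query version takes $p=1$.

> **Algorithm 1** (Learning with budget $T$ and known support)
>
> For $j=1,\dots,J-1$:
>
> 1. Let $F$ be the polynomial of Lemma 3.1 for the set $\Theta_{j-1}$ and the time $t_j$. Let $\mathcal W$ be the span of its coefficients, and let $f_i$ be the tests of Lemma 2.1 for $\mathcal W$.
> 2. Pick $H_*\in\Theta_{j-1}$. Put $V=\mathcal U_{H_*,t_j}$ and $\Phi=V(V^{-1}\mathcal U_{H,t_j})^p$.
> 3. For every $i$, obtain an estimate $\hat f_i$ of $f_i(\Phi)$ within $p\eta/(16M)$, with failure probability $\delta/(MJ)$. Put $y_i=f_i(V)+(\hat f_i-f_i(V))/p$.
> 4. Let $\Theta_j$ be the set of $H'\in\Theta_{j-1}$ with $|f_i(\mathcal U_{H',t_j})-y_i|\le\eta/(8M)$ for all $i$. Abort if it is empty.
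>
> Return any element of $\Theta_{J-1}$.

*Proof of Theorem 3.2.*

**Correctness.** Since $M\ge2^8$, we have $\ell\ge12$, so $t_0\le2^{-2\ell}\le\eta/8$. We first show by induction that
$$
\operatorname{diam}_{t_j}(\Theta_j)\le\eta/2, \tag{4}
$$
whatever the estimates are. For $j=0$ this follows from (1).

Let $j\ge1$. The sets are nested, so Lemma 3.1 applies to $\Theta_{j-1}$. As $j<J$, the degree of $F$ is at most $2^{k+2}$, and hence $\dim\mathcal W\le M$. For $H',H''\in\Theta_j$, put $X=\mathcal U_{H',t_j}-\mathcal U_{H'',t_j}$ and $Y=F(H')-F(H'')\in\mathcal W$. Then $\|X-Y\|_\diamond\le2^{1-\ell}\eta\le\eta/(8M)$, and $|f_i(X)|\le\eta/(4M)$ for all $i$. Therefore
$$
\|X\|_\diamond\le\frac\eta{8M}+M\Big(\frac\eta{4M}+\frac\eta{8M}\Big)\le\frac\eta2,
$$
which proves (4).

Now assume that all the estimates succeed, which happens with probability at least $1-\delta$. We claim that $H$ is never discarded. If $H\in\Theta_{j-1}$, then (4) and $t_j=2t_{j-1}$ give $\|\mathcal U_{H,t_j}-V\|_\diamond\le\eta$. Expanding the $p$-th power, and using $p\eta\le1$,
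$$
\|\Phi-V-p(\mathcal U_{H,t_j}-V)\|_\diamond\le(1+\eta)^p-1-p\eta\le(p\eta)^2 .
$$
Hence $|y_i-f_i(\mathcal U_{H,t_j})|\le\eta/(16M)+p\eta^2\le\eta/(8M)$, so $H\in\Theta_j$.

Finally, every $t\in[0,T]$ is a sum of distinct times among $t_0,\dots,t_{J-1}$ and a remainder in $[0,t_0]$. Both $H$ and the output $\widetilde H$ lie in every $\Theta_j$. By telescoping, (1) and (4),
$$
\|\mathcal U_{H,t}-\mathcal U_{\widetilde H,t}\|_\diamond\le(J+1)\frac\eta2\le\frac{(k+2)2^{-\ell}}{42}\le\varepsilon .
$$

**Complexity analysis.** There are at most $JM$ estimates. Each takes $O(M^2(p\eta)^{-2}\log(MJ/\delta))$ experiments of $p$ queries. The total is $O(JM^4\eta^{-1}\log(MJ/\delta))$ in the general version, and $O(JM^3\eta^{-2}\log(MJ/\delta))$ for $p=1$. The stated bounds follow from $2^\ell=O(MR)$. ∎

**Corollary 3.3.** *Fix $\varepsilon>0$, and let $s\ge2$ and $\lambda=\log T/\log s$. As $\lambda\to\infty$, learning with budget $T$ and known support is possible, in both distances, with $T^{(1+o(1))/\log\lambda}$ queries. It is possible for a single-query algorithm with $T^{(2+o(1))/\log\lambda}$ queries.*

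*Proof.* Apply Theorem 3.2 with error $\varepsilon/20$ and $k=\lfloor\log\lambda-2\log\log\lambda\rfloor$. Then $(s+1)^{O(2^k)}=T^{O(1/\log^2\lambda)}$. Since $\log T\ge\lambda$, we have $T^{1/k}\to\infty$. Thus $R=T^{(1+o(1))/\log\lambda}$ and $\log R=R^{o(1)}$. Theorem 5.1 gives the guarantee for $d^{\rm temp}_T$. ∎

## 4 Lower bounds for learning

### 4.1 Reduction from search

Both lower bounds use families in which a secret $\theta$ determines the Gibbs state, but barely affects the dynamics outside one subspace.

**Definition 4.1.** Let $0<\xi\le1/10$. A family of $N\ge\xi^{-4}$ Hamiltonians $H_\theta$ is *$(\xi,T)$-hidden* if there are mutually orthogonal projectors $\Pi_\theta$, and unitaries $(V_t)_{t\in\mathbb R}$ independent of $\theta$, such that for every $\theta$:

- (a) $\|(e^{-itH_\theta}-V_t)(I-\Pi_\theta)\|\le\xi$ for all $t\in\mathbb R$;
- (b) $\operatorname{Tr}[\Pi_\theta\,\rho_{H_\theta}(T)]\ge0.95$.

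This property is preserved by adding idle qubits, and by adding a common multiple of the identity to all the $H_\theta$.

**Lemma 4.2.** *Suppose that an algorithm learns every member of a $(\xi,T)$-hidden family within $1/50$, in $d^{\rm time}_T$ or in $d^{\rm temp}_T$. Then it makes $\Omega(1/\xi)$ queries. If it is a single-query algorithm, it makes $\Omega(1/\xi^2)$.*

*Proof.* By Theorem 5.1, a successful output satisfies $d^{\rm temp}_T(H_\theta,\widetilde H)\le0.4$ in both cases. By (b), $\theta$ is then the unique index with $\operatorname{Tr}[\Pi_\theta\rho_{\widetilde H}(T)]>1/2$. So we may assume that the algorithm outputs $\theta$ with probability at least $0.9$, using $Q$ queries. The *reference run* answers every query with $V_t$, and stops after $Q$ queries. By (a), the two ways of answering a query on a unit vector $\psi$ differ in norm by at most
$$
\xi+2\|\Pi_\theta\psi\|. \tag{5}
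$$

*General algorithms.* Defer all measurements, and let $\psi_j$ be the state before query $j$ in the reference run. By telescoping, the final states of the two runs differ by at most $\sum_j(\xi+2\|\Pi_\theta\psi_j\|)$. By Cauchy–Schwarz, the average of this over $\theta$ is at most $Q(\xi+2/\sqrt N)\le3Q\xi$. The reference run guesses a uniformly random $\theta$ with probability at most $1/N$. Thus $0.9\le1/N+3Q\xi$.

*Single-query algorithms.* Call $\theta$ *heavy* for an experiment if its purified input satisfies $\|\Pi_\theta\psi\|>\xi$. Each experiment has at most $\xi^{-2}$ heavy indices. Let $\mathcal A_\theta$ follow the algorithm, except that it stops and outputs $\theta$ just before any experiment for which $\theta$ is heavy.

On $H_\theta$, the algorithm $\mathcal A_\theta$ outputs $\theta$ with probability at least $0.9$. In the reference run it does so with probability at most $(1+Q\xi^{-2})/N$, on average over $\theta$.

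By (5), each experiment performed by $\mathcal A_\theta$ produces, in the two runs, states with overlap at least $1-9\xi^2/2$. The Bhattacharyya coefficient of the two outcome distributions is at least this overlap. By induction over the experiments, the coefficient of the two transcripts is at least $(1-9\xi^2/2)^Q$. So their total variation distance is at most $\sqrt{1-(1-9\xi^2/2)^{2Q}}\le3\xi\sqrt Q$. We conclude that $0.9\le\xi^4+Q\xi^2+3\xi\sqrt Q$. ∎

### 4.2 Lower bound for known support

We start with the clock. For $\sigma=\pm1$, let $\iota_\sigma:\mathbb R^{m+1}\to\mathbb R^m$ fix $|0\rangle,\dots,|m-1\rangle$ and send $|m\rangle$ to $\sigma|0\rangle$. If $K$ is a real symmetric tridiagonal matrix indexed by $0,\dots,m$, then $K_\sigma=\iota_\sigma K\iota_\sigma^{\mathsf T}$ describes a ring of $m$ sites. The matrices $K_+$ and $K_-$ differ only in the sign of the edge between $m-1$ and $0$.

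**Lemma 4.3.** *Let $k\ge3$, $m=2^k$, $0<\alpha\le1/(80m^2)$ and $\gamma=\frac34\alpha^{k+1}$. There is a real symmetric tridiagonal $K$ such that:*

1. *$K_-$ is positive definite, $K_+$ has an eigenvalue at most $-\gamma/2$, and both spectra lie in $[-1/4,3/4]$;*
2. *there is a real diagonal $\Omega$ with $\|e^{-itK_-}-e^{-it\Omega}\|\le80m^2\alpha$ for all $t\in\mathbb R$.*

*Proof.* For $1\le v<m$, let $2^{\nu(v)}$ be the largest power of two dividing $v$, and put $v^\pm=v\pm2^{\nu(v)}$. The intervals $[v^-,v^+]$ are exactly the dyadic subintervals of $[0,m]$ of length at least 2. For $v\ne m/2$, let $\pi(v)$ be the midpoint of the dyadic interval of which $[v^-,v^+]$ is a half. Then $\nu(\pi(v))=\nu(v)+1$. Define
$$
e_v=\frac14\Big(1+\frac vm\Big)\alpha^{\nu(v)},\qquad a_{m/2}=\alpha,\qquad a_v=\sqrt{a_{\pi(v)}\,e_{\pi(v)}/e_v}\quad(v\ne m/2).
$$
Since $e_{\pi(v)}/e_v\le2\alpha$, induction gives $a_v\le2\alpha$ for all $v$. Put
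$$
w_v=|v\rangle-a_v\big(|v^-\rangle+|v^+\rangle\big),\qquad
K=\sum_{v=1}^{m-1}e_v\,w_vw_v^{\mathsf T}-\frac\gamma2\big(|0\rangle\langle m|+|m\rangle\langle0|\big).
$$
Off-diagonal entries can occur only between the endpoints of a dyadic interval. For $v\ne m/2$, the entry at $(v^-,v^+)$ is $e_va_v^2-e_{\pi(v)}a_{\pi(v)}=0$. The entry at $(0,m)$ is $e_{m/2}\alpha^2-\gamma/2=0$. Hence $K$ is tridiagonal.

Let $L_\sigma$ be the matrix with columns $|0\rangle,\iota_\sigma w_1,\dots,\iota_\sigma w_{m-1}$. Then
$$
K_\sigma=L_\sigma\operatorname{diag}(-\sigma\gamma,e_1,\dots,e_{m-1})\,L_\sigma^{\mathsf T},\qquad \|L_\sigma-I\|\le\|L_\sigma-I\|_F\le\zeta:=4\alpha\sqrt m .
$$
Two entries $e_u,e_v$ with $\nu(u)=\nu(v)$ differ by at least $1/(2m)$ times the larger one. Any other two entries of the diagonal matrix have absolute values in ratio at most $1/2$. So Lemma 2.3 applies with $g=1/(2m)$, as $\zeta\le g/10$.

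Its eigenvalue bound, with $3\zeta\le1/2$, gives the first claim. It also gives $K_-=S\Omega S^{\mathsf T}$ with $\|S-I\|\le40m^2\alpha$, which implies the second. ∎

**Theorem 4.4.** *Let $s\ge\log^5T$, $n\ge\log T$, $\varepsilon\le1/50$ and $\lambda=\log T/\log s$. As $\lambda\to\infty$, there is a known support of size at most $s$ for which learning with budget $T$, in either distance, takes $T^{(1-o(1))/\log\lambda}$ queries. For single-query algorithms it takes $T^{(2-o(1))/\log\lambda}$.*

*Proof.* Note that $\lambda\le\log T$, so $T$ and $s$ also tend to infinity. All the inequalities below are for large $\lambda$. Let $q$ be the largest power of two not exceeding $s^{1/5}$, and set
$$
k=\lfloor\log\lambda\rfloor,\qquad m=2^k,\qquad r=\frac m4-1,\qquad \alpha=\Big(\frac{4\log T}{T}\Big)^{1/(k+1)},\qquad \xi=160m^2\alpha .
$$
Since $m\le\lambda\le\log T$, we have $\xi=T^{-(1-o(1))/\log\lambda}\to0$. In particular, Lemma 4.3 applies. The secrets are the $N=q^r$ strings $\theta\in[q]^r$. They satisfy $T^{1/50}\le N\le T^{1/20}$, so $N\ge\xi^{-4}$.

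**The circuit.** The work space consists of a string $x\in[q]^r$, a counter in $\mathbb Z_{r+1}$ and a flag qubit. Let $C_i$ add 1 to the counter if $x_i\ne\theta_i$, and put $C=C_r\cdots C_1$. Let $F_X$ and $F_Z$ apply $X$ and $Z$, respectively, to the flag if the counter is 0. Absorbing the sign into the last gate, we write
$$
-(F_Z\,C^\dagger F_X\,C)^2=G_m\cdots G_1
$$
as a product of $4r+4=m$ gates.

If $x\ne\theta$, then $C^\dagger F_XC$ acts nontrivially only at one nonzero value of the counter. It therefore commutes with $F_Z$. Both are involutions, so the product of the gates is $-I$. If $x=\theta$, then $C$ acts trivially, and $(ZX)^2=-I$. Hence
$$
G_m\cdots G_1=2\Pi'_\theta-I,
$$
where $\Pi'_\theta$ projects onto $x=\theta$ and counter 0.

**The Hamiltonian.** Add a clock register of dimension $m$. With $K$ from Lemma 4.3, define
$$
H_\theta=\sum_{v=0}^{m-1}(K_+)_{vv}\,|v\rangle\langle v|\otimes I+\sum_{v=1}^{m}K_{v,v-1}\big(|v\bmod m\rangle\langle v-1|\otimes G_v+\text{h.c.}\big).
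$$
Let $\Gamma=\sum_{v=0}^{m-1}|v\rangle\langle v|\otimes G_v\cdots G_1$. Conjugating by $\Gamma$ removes the gates from all edges but the last, which receives their product. Thus
$$
\Gamma^\dagger H_\theta\Gamma=K_+\otimes\Pi'_\theta+K_-\otimes(I-\Pi'_\theta). \tag{6}
$$

The number of qubits is $n_0=\log N+2k-1\le\log T$. Each gate acts on the counter and flag, of joint dimension $m/2$, and diagonally on at most one symbol of $x$. So each edge term lies in the span of $m\cdot(m/2)^2\cdot q$ Pauli strings that do not depend on $\theta$. In total we use at most $m^4q/4+m\le s$ strings, because $m\le\log T\le s^{1/5}$. By (6), all the $H_\theta$ have the same trace, and their spectra lie in an interval of length 1. After a common shift, they are traceless and have norm at most 1.

**The family is hidden.** Let $\Pi_\theta$ project onto $x=\theta$, and let $V_t=e^{-itK_-}\otimes I$. The projector $\Pi_\theta$ commutes with $\Gamma$, so (6) gives
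$$
e^{-itH_\theta}(I-\Pi_\theta)=\Gamma V_t\Gamma^\dagger(I-\Pi_\theta).
$$
Since $\Gamma$ commutes with $e^{-it\Omega}\otimes I$, Lemma 4.3 gives $\|\Gamma V_t\Gamma^\dagger-V_t\|\le160m^2\alpha=\xi$. This is (a).

On the range of $I-\Pi_\theta$, the Hamiltonian $H_\theta$ is positive definite. On the range of $\Pi_\theta$, it has an eigenvalue at most $-\gamma/2$. Since $T\gamma/2=\frac32\log T$,
$$
\operatorname{Tr}[(I-\Pi_\theta)\rho_{H_\theta}(T)]\le2^{n_0}e^{-T\gamma/2}\le1/T .
$$
This gives (b), and Lemma 4.2 finishes the proof. ∎

### 4.3 Lower bound for unknown support

Here we use uniform paths. Let $A_p$ be the adjacency matrix of the path on $0,\dots,m-1$, plus $p\,|m-1\rangle\langle m-1|$, where $p\in\{-1,0,1\}$. Two such paths joined at their first vertices are described by
$$
A_{p,p'}=\begin{pmatrix}A_p&\mu|0\rangle\langle0|\\ \mu|0\rangle\langle0|&A_{p'}\end{pmatrix}.
$$

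**Lemma 4.5.** *Let $m\ge2$, $g=m^{-3}$, $0<\mu\le g^2/4$ and $E_0=-2\cos\frac{\pi}{2m+1}$.*

1. *Every $A_p$ has spectrum in $[E_0,2]$.*
2. *If $p\ne p'$, then $A_{p,p'}\succeq(E_0-\mu g/4)I$. Moreover, for all $t$, the lower left block of $e^{-itA_{p,p'}}$ has norm at most $2\mu/g$.*
3. *$A_{-1,-1}$ has an eigenvalue at most $E_0-\mu g/2$.*

*Proof.* For $0<\varphi<\pi$, the vector $(\sin((v+1)\varphi))_v$ is an eigenvector of $A_p$, with eigenvalue $2\cos\varphi$, whenever $\sin((m+1)\varphi)=p\sin(m\varphi)$. For $j=1,\dots,m$, this gives the angles
$$
\frac{j\pi}{m+1}\ \ (p=0),\qquad \frac{(2j-1)\pi}{2m+1}\ \ (p=1),\qquad \frac{2j\pi}{2m+1}\ \ (p=-1).
$$
This proves the first claim, and shows that $E_0$ is an eigenvalue of $A_{-1}$.

As $m+1$ and $2m+1$ are coprime, the $3m$ angles are at least $\pi/((m+1)(2m+1))$ apart. Between them, $\sin\varphi\ge2/(2m+1)$. So the $3m$ eigenvalues are at least $4\pi/((m+1)(2m+1)^2)\ge g$ apart.

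Let $p\ne p'$. One diagonal block of $A_{p,p'}$ is at least $E_0$, and the other is at least $E_0+g$. A unit vector whose component in the latter block has norm $u$ has energy at least $E_0+gu^2-2\mu u\ge E_0-\mu^2/g\ge E_0-\mu g/4$.

Next, $U=e^{-itA_{p,p'}}$ commutes with $A_{p,p'}$, so its blocks satisfy
$$
A_{p'}U_{21}-U_{21}A_p=\mu\big(U_{22}|0\rangle\langle0|-|0\rangle\langle0|U_{11}\big).
$$
The right side has Frobenius norm at most $2\mu$. Writing the left side in the eigenbases of $A_p$ and $A_{p'}$ shows that its Frobenius norm is at least $g\|U_{21}\|_F$. This proves the second claim.

Finally, the unit ground state $\phi$ of $A_{-1}$ has $\phi_0^2\ge\frac1m\sin^2\frac\pi{2m+1}\ge g/2$. The vector $(\phi,-\phi)/\sqrt2$ has energy $E_0-\mu\phi_0^2$ for $A_{-1,-1}$, which proves the third claim. ∎

**Theorem 4.6.** *Let $T$ be sufficiently large, $s\ge\log^5T$, $n\ge20\log T$ and $\varepsilon\le1/50$. Learning with budget $T$ and unknown support, in either distance, takes $\Omega(T/\log^7T)$ queries. For single-query algorithms it takes $\Omega(T^2/\log^{14}T)$.*

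*Proof.* Let $m$ be the smallest power of two with $r:=m-1\ge4\log T$. Set
$$
g=m^{-3},\qquad \mu=\frac{400\log T}{gT},\qquad \xi=\frac{4\mu}g=O\Big(\frac{\log^7T}{T}\Big).
$$
For large $T$ we have $\mu\le g^2/4$ and $\xi\le1/10$. The secrets are the $N=2^r\ge T^4\ge\xi^{-4}$ strings $\theta\in\{0,1\}^r$.

**The Hamiltonian.** Basis states are $|c,z,v,b\rangle$. Here $c\in\{0,1\}$ is a side, $z=(z_0,z_1)$ is a pair of $r$-bit strings, $v\in\{0,\dots,r\}$ is a clock, and $b\in\mathbb Z_m$ is a counter. Define a symmetric matrix $H_0$ as follows.

- For $1\le v\le r$, it has entry 1 between $|c,z,v-1,b\rangle$ and $|c,z,v,b+(z_c)_v\rangle$.
- Its diagonal entry at $|c,z,r,b\rangle$ is $-1$ if $b=0$, and $c$ otherwise.

All other entries are zero, so $H_0$ is a direct sum of paths $A_p$. With $X^\theta=X^{\theta_1}\otimes\dots\otimes X^{\theta_r}$, let
$$
H_\theta=H_0+\mu\;X\otimes X^\theta\otimes X^\theta\otimes|0\rangle\langle0|\otimes|0\rangle\langle0| .
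$$
This acts on $n_0=1+2r+2\log m\le20\log T$ qubits. Each of the $r$ hopping terms is diagonal in $c,(z_0)_v,(z_1)_v$, and so uses at most $8\cdot m\cdot m^2$ Pauli strings. The diagonal part uses at most $2m^2$ strings, and the coupling uses $m^2$. Hence $H_\theta$ has at most $8m^4\le s$ terms. The trace does not depend on $\theta$, and the spectrum lies in $[-2-\mu,2+\mu]$. After a common shift, the Hamiltonians $H_\theta/5$ are traceless and have norm at most 1.

**The family is hidden.** Call a path *linked* if it starts at $|c,z,0,0\rangle$. Its counter ends at the Hamming weight of $z_c$, so it has $p=-1$ if $z_c=0$, and $p=c$ otherwise. The coupling joins it to the linked path with side $1-c$ and strings $(z_0\oplus\theta,z_1\oplus\theta)$. This partner has $p'=-1$ if $z_{1-c}=\theta$, and $p'=1-c$ otherwise. Unlinked paths are not affected by the coupling.

Let $\Pi_\theta$ project onto the basis states with $z_{1-c}=\theta$. Define $V_t$ path by path. On an unlinked path it is $e^{-itA_p}$. On a linked path with side $c$ and parameter $p$, it is a unitary polar factor of the upper left block $U_{11}$ of $U=e^{-itA_{p,1-c}}$. This definition does not involve $\theta$.

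A linked path outside the range of $\Pi_\theta$ has a partner with $p'=1-c\ne p$. By Lemma 4.5, $\|U_{21}\|\le2\mu/g$. Since $U_{11}^\dagger U_{11}=I-U_{21}^\dagger U_{21}$, the block $U_{11}$ is within $\|U_{21}\|^2\le2\mu/g$ of its polar factor. Distinct paths have distinct partners, so
$$
\|(e^{-itH_\theta}-V_t)(I-\Pi_\theta)\|\le4\mu/g=\xi\qquad\text{for all }t .
$$
After rescaling time, this is (a) for the family $H_\theta/5$.

Exactly one pair of partners has $p=p'$. It consists of the path with $c=0$, $z=(0,\theta)$ and the path with $c=1$, $z=(\theta,0)$. This pair forms a block $A_{-1,-1}$ and lies in the range of $\Pi_\theta$. By Lemma 4.5, it has an eigenvalue at least $\mu g/4$ below the spectra of all the other blocks. Therefore
$$
\operatorname{Tr}[(I-\Pi_\theta)\rho_{H_\theta/5}(T)]\le2^{n_0}e^{-T\mu g/20}\le(2/e)^{20\log T}\le0.05 .
$$
This is (b), and Lemma 4.2 finishes the proof. ∎

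## 5 Comparing the physically motivated distances

We now prove Result 3, using nothing from Sections 3 and 4. The idea is that Hamiltonians with close dynamics become close in operator norm after a small change of basis.

**Theorem 5.1.** *For all Hamiltonians $H_1,H_2$ of the same finite dimension and all $T,B>0$,*
$$
d^{\rm temp}_B(H_1,H_2)\le\max\{20,\;4+3B/T\}\cdot d^{\rm time}_T(H_1,H_2).
$$

*Proof.* Let $\Delta=d^{\rm time}_T(H_1,H_2)$. We may assume that $\Delta\le1/20$, since otherwise the claim is trivial. Neither distance changes under shifts by multiples of the identity, so we may also assume that both Hamiltonians are traceless.

**Removing the global phase.** Let $W_t=e^{itH_1}e^{-itH_2}$, with $0\le t\le T$. Take two orthonormal eigenvectors of $W_t$, with eigenvalues $z$ and $z'$. On their uniform superposition, the two evolutions produce states at trace distance $|z-z'|/2$. Hence $|z-z'|\le2\Delta$.

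Let $\tau\le T$ be maximal such that $\|W_t-I\|\le1$ on $[0,\tau]$. On this interval the eigenphases lie in $[-\pi/3,\pi/3]$. Their sum is continuous in $t$, and it lies in $2\pi\mathbb Z$ because $\det W_t=1$. So the sum is zero. Thus, for every eigenphase $\varphi$ there is an eigenphase $\varphi'$ with $\varphi\varphi'\le0$, and
$$
|e^{i\varphi}-1|\le|e^{i\varphi}-e^{i\varphi'}|\le2\Delta<1 .
$$
By continuity $\tau=T$, so $\|W_t-I\|\le2\Delta$ on $[0,T]$.

**Changing basis.** Let $A=\frac1T\int_0^TW_t\,dt$. Then $\|A-I\|\le2\Delta$, and the singular values of $A$ lie in $[1-2\Delta,1]\subseteq[0.9,1]$. Integrating $\frac{d}{dt}W_t=i(H_1W_t-W_tH_2)$ gives
$$
E:=H_1A-AH_2=\frac{W_T-I}{iT},\qquad \|E\|\le\frac{2\Delta}T .
$$
Put $Y=I-A^\dagger A$. Then $\|Y\|\le0.19$ and $[H_2,Y]=E^\dagger A-A^\dagger E$. Let $S=(I-Y)^{-1/2}$. The power series of $(1-y)^{-1/2}$ has nonnegative coefficients, and $\|[H_2,Y^j]\|\le j\|Y\|^{j-1}\|[H_2,Y]\|$. Hence
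$$
\|[H_2,S]\|\le\tfrac12(0.81)^{-3/2}\cdot2\|E\|\le1.4\|E\| .
$$
The polar factor $W=AS$ is unitary, and $\|W-I\|\le\|W-A\|+\|A-I\|\le4\Delta$. Since $H_1W-WH_2=ES+A[H_2,S]$ and $\|S\|\le1/0.9$,
$$
\|H_1-WH_2W^\dagger\|\le3\|E\|\le6\Delta/T .
$$

**Comparing the Gibbs states.** By Lemma 2.2 and the triangle inequality, for $0\le\beta\le B$,
$$
\tfrac12\|\rho_{H_1}(\beta)-\rho_{H_2}(\beta)\|_{\rm tr}\le\frac\beta2\|H_1-WH_2W^\dagger\|+\|W-I\|\le\Big(\frac{3B}T+4\Big)\Delta . \qquad ∎
$$

**Remark 5.2.** The linear dependence on $B/T$ is optimal. For $H_1=0$ and $H_2=hZ$ with $h\to0^+$, the two distances are $\frac12\tanh(Bh)$ and $\sin(Th)$. Their ratio tends to $B/(2T)$.

## A Proof of Lemma 2.3

Ostrowski's theorem [HJ13, Theorem 4.5.9] states that the $i$-th largest eigenvalue of $LDL^{\mathsf T}$ is the $i$-th largest eigenvalue of $D$, multiplied by a number between the extreme eigenvalues of $LL^{\mathsf T}$. So we can label the eigenvalues such that $\omega_v/e_v\in[(1-\zeta)^2,(1+\zeta)^2]$. As $\zeta\le0.1$, this gives $|\omega_v-e_v|\le3\zeta|e_v|$ and $|\omega_v|\le1.21|e_v|$.

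Fix a real orthonormal eigenbasis. Let $\phi$ be its vector for $\omega_v$, with the sign chosen so that $\phi_v\ge0$. Write $L^{\mathsf T}\phi=\phi+y$ and $L^{-1}\phi=\phi+z$, where $\|y\|\le\zeta$ and $\|z\|\le\zeta/0.9$. The eigenvalue equation $DL^{\mathsf T}\phi=\omega_vL^{-1}\phi$ reads
$$
(e_u-\omega_v)\phi_u=\omega_vz_u-e_uy_u\qquad\text{for all }u .
$$
For $u\ne v$ we have $|e_u-\omega_v|\ge0.7g\max\{|e_u|,|e_v|\}$. Hence $|\phi_u|\le(1.21|z_u|+|y_u|)/(0.7g)$, and
$$
\sqrt{1-\phi_v^2}\le\frac{1.21/0.9+1}{0.7}\cdot\frac\zeta g\le3.4\,\frac\zeta g .
$$
It follows that $\|\phi-|v\rangle\|^2=2(1-\phi_v)\le2(1-\phi_v^2)\le(5\zeta/g)^2$. The matrix $S$ with these eigenvectors as columns satisfies $\|S-I\|\le\|S-I\|_F\le5\sqrt m\,\zeta/g$. ∎
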